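# Same Root, Same Leaves: Panel Data Inference under Unknown Time Series and Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horizontal and vertical ridge regressions predict the same counterfactual. Their confidence intervals differ, and choosing one means declaring where the randomness comes from. We show that this choice can be avoided. Multiply the residual sums of squares of the two regressions and divide by that of the control block. The result studentizes the prediction error in a separable Gaussian panel whose covariances across units and across periods are both unknown. We need no stationarity, exchangeability, mixing, bounded eigenvalues, or relation between the panel's dimensions. The two covariances must only have a diverging number of eigenvalues at the scale of the ridge fit, and the data reveal whether they do. The interval also tolerates interactive fixed effects of any strength, under a coherence condition whose order no method can improve.

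## 1. Introduction

To measure what reunification cost West Germany, Abadie et al. (2015) predicted its GDP without reunification from thirty earlier years and sixteen other countries. How far off might such a prediction be? One answer compares West Germany with other countries and treats countries as interchangeable. Another compares the year of interest with earlier years and treats years as interchangeable. Both premises are doubtful. Shocks to national income spread to trading partners, persist for decades, and vary in size across countries and years.

Shen, Ding, Sekhon, and Yu (2023), henceforth SDSY, made this dilemma precise. Horizontal (HZ) regression uses time series patterns, and vertical (VT) regression uses cross-sectional patterns. SDSY proved that the two give the same point estimate for least squares, principal component, and ridge regression. They then showed that each source of randomness has its own estimand and its own interval. Their mixed model admits both sources but requires independent errors, and they left dependent errors open. Two questions remain.

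> **Q1:** Can one interval cover the counterfactual when both kinds of dependence are present and neither is known?
>
> **Q2:** Can the data tell us when that interval is reliable, and when must every method fail?

**Contribution.** We answer Q1 with the variance estimator

$$\hat v=\frac{\mathrm{RSS}^{\rm hz}\times \mathrm{RSS}^{\rm vt}}{\mathrm{RSS}^{0}},$$

whose terms are the ridge residual sums of squares of the two regressions and of the control block. Theorem 1 shows that the prediction error divided by $\sqrt{\hat v}$ is asymptotically standard normal in a separable Gaussian model. The target is the counterfactual itself, so the error includes the shrinkage bias and the unobserved shock. Neither covariance matrix is estimated, and together they have more parameters than the panel has cells.

For Q2, Theorem 2 shows that the condition on the covariances can be checked from the singular values of the control block. Theorem 3 gives two limits that apply to all methods. Theorem 4 adds an exact Student pivot for panels with only one kind of dependence, without requiring us to know which.

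**Organization.** Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 address Q1 and Q2. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

**Notation.** A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The letter $C$ denotes a universal constant. Limits are taken along arbitrary sequences of models, with the index suppressed.

## 2. The Panel Data Framework

There are $N=N_0+1$ units and $T=T_0+1$ periods. Unit $N$ is treated in period $T$. The untreated outcomes form the matrix

$$Y=\begin{pmatrix}Y_0&y_T\\ y_N'&Y_{NT}(0)\end{pmatrix},$$

of which we observe all but the corner. Section 3.4 allows many treated units and periods.

### 2.1. Horizontal and Vertical Regressions

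The HZ and VT ridge coefficients are

$$\hat\alpha=(Y_0'Y_0+\lambda I)^{-1}Y_0'y_T,\qquad \hat\beta=(Y_0Y_0'+\lambda I)^{-1}Y_0y_N .$$

By Theorem 1 of SDSY, they give a common prediction $\hat Y_{NT}(0)=y_N'\hat\alpha=y_T'\hat\beta$.

For a matrix $S\succeq0$, define

$$n_S(\lambda)=\operatorname{tr}\{S(S+\lambda I)^{-1}\},\qquad k_S(\lambda)=\lambda\operatorname{tr}\{S(S+\lambda I)^{-2}\}.$$

The first is a smoothed count of the eigenvalues above $\lambda$. The second is a smoothed count of those comparable to $\lambda$.

The researcher fixes the degrees of freedom $d\in(0,\min\{N_0,T_0\})$ in advance, for instance at the midpoint. The penalty is then the solution $\hat\lambda$ of $n_{Y_0'Y_0}(\hat\lambda)=d$.

### 2.2. A Model with Both Sources of Randomness

**Assumption 1.** *We have $Y=L+\Sigma^{1/2}Z\Omega^{1/2}$. The entries of $Z$ are independent standard normal variables. The matrices $\Sigma\in\mathbb R^{N\times N}$ and $\Omega\in\mathbb R^{T\times T}$ are positive definite, and $L$ is nonrandom with rank at most $r$. All of $L,\Sigma,\Omega,r$ are unknown.*

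The matrix $L$ holds fixed effects, trends, and interactive fixed effects. The errors have the separable covariance $\Sigma_{ij}\Omega_{st}$, a standard description of two-way dependence in factor models (Onatski, 2010).

When $L=0$, Gaussian conditioning gives

$$y_T=Y_0\alpha^*+\varepsilon_T,\qquad y_N=Y_0'\beta^*+\varepsilon_N ,$$

where $\varepsilon_T$, $\varepsilon_N$, and $Y_0$ are independent. These are the equations of the mixed model in SDSY. Now, however, $\varepsilon_T$ may have any covariance across units, and $\varepsilon_N$ any covariance across periods. The cases $\Sigma=I$ and $\Omega=I$ are Gaussian random-design versions of their HZ and VT models.

### 2.3. Earlier Work

**Inference across units.** Placebo tests rely on the assignment law of the treated unit (Abadie et al., 2010; Lei and Sudijono, 2024). Arkhangelsky et al. (2021) allow serial correlation but assume independent units. Liu and Xu (2026) allow nonstationarity but require prediction errors that are exchangeable across units.

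**Inference across periods.** Chernozhukov et al. (2021) and Cattaneo et al. (2021) restrict the time series behavior of the errors. Hidalgo and Schafgans (2021) allow dependence in both directions, for regression coefficients and under stationarity.

**Factor models.** Bai and Ng (2021) assume strong factors and weak dependence. Yan and Wainwright (2024) assume independent noise and sufficient signal strength. Armstrong et al. (2022) handle weak factors by widening the interval for a regression coefficient.

**Random matrices.** Separable models have been studied with bounded spectra and comparable dimensions (Paul and Silverstein, 2009; Yang, 2019). Atanasov et al. (2024) correct ridge cross-validation for correlated samples, using information on the correlation. The dimension-free theory of Cheng and Montanari (2024) assumes independent rows.

We know of no earlier asymptotically exact interval for the counterfactual that leaves both covariances unstructured.

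## 3. Inference

> **Q1:** Can one interval cover the counterfactual when both kinds of dependence are present and neither is known?

### 3.1. The Interval

At the penalty $\hat\lambda$, let

$$\mathrm{RSS}^{\rm hz}=\|y_T-Y_0\hat\alpha\|^2,\qquad \mathrm{RSS}^{\rm vt}=\|y_N-Y_0'\hat\beta\|^2,$$

$$\mathrm{RSS}^0=\|Y_0-Y_0(Y_0'Y_0+\hat\lambda I)^{-1}Y_0'Y_0\|_F^2=\hat\lambda\hat\kappa,\qquad \hat\kappa=k_{Y_0'Y_0}(\hat\lambda).$$

The last sum of squares is the same whether $Y_0$ is smoothed horizontally or vertically. With $z_{\theta/2}$ the upper normal quantile, define

$$\mathrm{CI}=\Big[\hat Y_{NT}(0)\pm z_{\theta/2}\sqrt{\hat v}\Big],\qquad \hat v=\mathrm{RSS}^{\rm hz}\,\mathrm{RSS}^{\rm vt}/\mathrm{RSS}^0. \tag{1}$$

### 3.2. Local Dimension and Coherence

**I: Local dimension.** Define $\lambda_\Sigma$ and $\lambda_\Omega$ by $n_\Sigma(\lambda_\Sigma)=n_\Omega(\lambda_\Omega)=d$, and put

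$$\kappa_\Sigma=k_\Sigma(\lambda_\Sigma),\qquad \kappa_\Omega=k_\Omega(\lambda_\Omega),\qquad \kappa=\min\{\kappa_\Sigma,\kappa_\Omega\}.$$

The number $\kappa$ serves as the sample size. It does not depend on eigenvectors. If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\Sigma$ and $d$ is an integer, then

$$\kappa_\Sigma\ge \frac j2\cdot\frac{\sigma_{d+j}}{\sigma_{d-j+1}}\qquad\text{for }1\le j\le\min\{d,N-d\}. \tag{2}$$

Thus $\kappa_\Sigma$ diverges whenever a growing window of eigenvalues around the $d$th stays within a constant factor. The remaining eigenvalues can be arbitrarily large or small.

**II: Coherence.** Let $M_\Sigma=\lambda_\Sigma(\Sigma+\lambda_\Sigma I)^{-1}$ and

$$\gamma_N=\frac{\kappa_\Sigma}{[M_\Sigma(I-M_\Sigma)]_{NN}}\ \max_{0\ne w\in\operatorname{col}(L)}\frac{(M_\Sigma w)_N^2}{w'M_\Sigma w}.$$

Define $M_\Omega$ and $\gamma_T$ in the same way from $\Omega$ and the row space of $L$. Both coherences are zero when $L=0$.

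If $\Sigma=I$, then $\gamma_N$ is $N-d$ times the treated unit's leverage in the loading matrix. In general, the average of this quantity over units, with weights $[M_\Sigma(I-M_\Sigma)]_{ii}/\kappa_\Sigma$, is at most $r$. Coherence does not depend on the strength of the factors.

### 3.3. Main Result

**Theorem 1.** *Let Assumption 1 hold along any sequence of $(N,T,d,L,\Sigma,\Omega)$ with $r$ bounded and*

$$\frac{(1+\gamma_N)(1+\gamma_T)}{\kappa}\to0. \tag{3}$$

*Then*

$$\frac{Y_{NT}(0)-\hat Y_{NT}(0)}{\sqrt{\hat v}}\xrightarrow{d}\mathcal N(0,1),$$

*and the coverage of* (1) *tends to $1-\theta$.*

When $L=0$, or when the coherences are bounded, (3) says only that $\kappa\to\infty$. Because the sequence is arbitrary, the approximation is uniform over all models in which the ratio in (3) is small. Subtracting (1) from the observed treated outcome gives an interval for the treatment effect.

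The product form comes from the ridge residual matrix of the full panel. The proof shows that the variance of each entry is approximately a unit factor times a period factor. The squared norm of a row estimates the first factor, and the squared norm of a column estimates the second, each up to a constant. The total sum of squares cancels the two constants. The main difficulty is to establish this with no bound on $\Sigma$, $\Omega$, or their inverses.

### 3.4. Many Treated Units and Periods

Suppose that any number of units is treated for any number of periods after $T_0$. Let the rows of $W_u$ be $N_0-1$ orthonormal contrasts among the controls, followed by the treated mean minus the control mean. Define $W_v$ likewise for periods. Every entry of $W_uYW_v'$ is observed except the corner. That corner equals the average counterfactual over the treated block minus an observed quantity.

**Corollary 1.** *Let Assumption 1 hold with $L_{it}=a_i+b_t$. Apply* (1) *to $W_uYW_v'$. If the local dimensions of $W_u\Sigma W_u'$ and $W_v\Omega W_v'$ diverge, the resulting interval for the average effect on the treated has limiting coverage $1-\theta$.*

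This covers difference-in-differences designs with unknown serial and spatial correlation, and it requires no clusters or distances.

## 4. Diagnostics and Limits

> **Q2:** Can the data tell us when that interval is reliable, and when must every method fail?

### 4.1. The Local Dimension Is Observable

**Theorem 2.** *Let Assumption 1 hold with $r$ fixed.*

*(i) We always have $\mathbb E\hat\kappa\le\kappa+C(1+r)$. If $\kappa\to\infty$, then $\mathbb P(\hat\kappa\ge\kappa/50)\to1$. Hence $\hat\kappa$ diverges in probability if and only if $\kappa$ diverges.*

*(ii) For every finite $\gamma$,*

$$\lim_{K\to\infty}\ \sup\ \mathbb P\big(\hat\kappa\ge K\ \text{ and }\ Y_{NT}(0)\notin\mathrm{CI}\big)\le\theta .$$

*The supremum is over all $N,T,d$, all positive definite $\Sigma,\Omega$, and all $L$ of rank at most $r$ with $\gamma_N,\gamma_T\le\gamma$.*

Part (ii) puts no condition on the covariances. It bounds the probability of reporting a wrong interval for a researcher who reports one only when $\hat\kappa$ is large.

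### 4.2. What No Method Can Do

**Theorem 3.** *(i) Suppose that a confidence set has coverage at least $1-\theta$ whenever $Y$ is centered Gaussian and its covariance is a sum of two separable covariances. Then, when $Y=Z$, the set has infinite Lebesgue measure with probability at least $1-\theta$.*

*(ii) Let $N=T\to\infty$, $\Sigma=\Omega=I$, and $d=N/2$, and let $\omega\to\infty$ arbitrarily slowly. Suppose that an interval has coverage at least $1-\theta-o(1)$ uniformly over matrices $L$ of rank at most one with $(1+\gamma_N)(1+\gamma_T)\le\omega\kappa$. Then, when $L=0$, its length exceeds $\omega^{1/6}/4$ with probability at least $1-2\theta-o(1)$.*

Part (i) shows that some restriction such as separability is indispensable. In the setting of part (ii), the interval (1) has length $O_p(1)$ at $L=0$. The order of the coherence bound in (3) therefore cannot be improved in general. The argument hides a weak factor below the detection threshold, an idea used for related impossibility results by Zhu (2019).

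### 4.3. Exact Inference with One Unspecified Source

Small panels call for a finite-sample result. Take $N\ge T\ge2$, transposing if necessary, and let $O=Y(Y'Y)^{-1/2}$.

**Theorem 4.** *Let Assumption 1 hold with $L=0$. If either $\Sigma\propto I$ or $\Omega\propto I$, then*

$$\frac{\sqrt{T-1}\;O_{NT}}{(\sum_{t<T}O_{Nt}^2)^{1/2}}$$

*has exactly Student's distribution with $T-1$ degrees of freedom. Inverting this pivot over the missing corner gives a bounded confidence set with exact coverage.*

The matrix $O$ is the gradient of the nuclear norm. The pivot therefore changes sign at the nuclear norm imputation, the small-penalty limit of the estimator of Athey et al. (2021) without fixed effects.

### 4.4. Discussion

**Remark 1 (Relation to SDSY).** Their estimands are means conditional on parts of the panel, so they change with the conditioning. Our target is the realized counterfactual, and our coverage averages over $Z$. The two sets of conclusions are compatible.

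**Remark 2 (Random parameters).** By conditioning, $L$, $\Sigma$, and $\Omega$ may be random and independent of $Z$, provided that (3) holds in probability. This admits heavy tails generated by unit-specific and period-specific volatility. Selection into treatment may depend on all three matrices, but not on $Z$.

**Remark 3 (Limitations).** Theorem 1 assumes Gaussian $Z$. The shock to a single cell is not averaged, so a normal limit needs some distributional assumption. We give no convergence rate, and we do not claim that ridge is the most accurate predictor. The diagnostic $\hat\kappa$ does not test separability or coherence.

## 5. Illustrations

The examples below are analytic. We report no simulations.

**A volatile unit in a volatile period.** Let $L=0$, and let both covariances have the form $\operatorname{diag}(1,\dots,1,K)$. Given the data, $Y_{NT}(0)$ has standard deviation $K$. Prediction errors among the controls, and those of the treated unit before treatment, scale as $\sqrt K$. An interval whose width is proportional to either set of errors thus has coverage tending to zero as $K\to\infty$. The same holds for the union of two such intervals. The statistic in Theorem 1 does not depend on $K$.

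**Unit roots, spatial dependence, and weak factors.** Let $N=T$, $d=N/2$, and $\Omega_{st}=\min\{s,t\}$. Let $\Sigma^{-1}$ be diagonally dominant with eigenvalues in a fixed compact subset of $(0,\infty)$, as in a conditional autoregression on an unknown network.

The $j$th eigenvalue of $\Omega$ has order $(T/j)^2$. Hence $\lambda_\Sigma,\lambda_\Omega\asymp1$ and $\kappa\asymp N$. For $S\in\{\Sigma,\Omega\}$, both $M_S$ and $M_S(I-M_S)$ are comparable to $S^{-1}$. Diagonal dominance gives $\|M_Sw\|_\infty\le\lambda_S\|S^{-1}w\|_\infty$. Therefore

$$\gamma_N\lesssim N\max_w\frac{\|w\|_\infty^2}{\|w\|^2},\qquad \gamma_T\lesssim T\max_f\frac{\|\Delta f\|_\infty^2}{\|\Delta f\|^2}.$$

Here $w$ and $f$ range over the column and row spaces of $L$, and $(\Delta f)_t=f_t-f_{t-1}$ with $f_0=0$. Theorem 1 applies whenever the loadings and factor increments are spread out, whatever the strength of the factors.

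## 6. Conclusion

In separable Gaussian panels, inference on the counterfactual does not require a choice between time series and cross-sectional randomness. The HZ and VT residuals each measure one factor of the prediction variance. Their product, normalized by the residuals of the control block, gives a single interval for the two regressions' common estimate.

## Appendix A: Helper Lemmas

### A.1. Notation and Standard Facts

Let $X=\Sigma^{1/2}Z\Omega^{1/2}$, and write $n=n_{X'X}$ and $k=k_{X'X}$. Rotating the rows of $X$ changes only the fixed vectors at which matrices are evaluated. In this appendix we therefore take $\Sigma$ to be diagonal.

Set $A=\Sigma^{-1}=\operatorname{diag}(A_a)$ and $B=\lambda\Omega^{-1}$, and define

$$\begin{pmatrix}P&-G\\G'&Q\end{pmatrix}=\begin{pmatrix}A&Z\\-Z'&B\end{pmatrix}^{-1},\qquad q=\operatorname{tr}Q,\qquad \bar q=1/\lambda_\Sigma,\qquad M=(A+\bar qI)^{-1}.$$

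Then $Q=(B+Z'A^{-1}Z)^{-1}$, $AG=ZQ$, $PA+GZ'=I$, and $M_\Sigma=AM$. On the original scale,

$$\begin{aligned}\mathcal P&=A^{1/2}PA^{1/2}=\lambda(XX'+\lambda I)^{-1},\\ \mathcal Q&=B^{1/2}QB^{1/2}=\lambda(X'X+\lambda I)^{-1},\\ \mathcal H&=A^{1/2}GB^{1/2}=\sqrt\lambda\,X(X'X+\lambda I)^{-1}.\end{aligned}$$

We have $\mathcal H\mathcal H'=\mathcal P-\mathcal P^2$, $\mathcal H'\mathcal H=\mathcal Q-\mathcal Q^2$, $\|\mathcal H\|\le1/2$, and $\|\mathcal H\|_F^2=k$. With $J=GBQ$, it follows that

$$PAP\preceq P,\qquad QBQ\preceq Q,\qquad G'AG\preceq Q,\qquad J'AJ\preceq Q. \tag{4}$$

If $\tilde Z=Z+E$ and $\lambda$ is unchanged, the resolvent identity gives

$$\tilde G-G=PE\tilde Q-GE'\tilde G,\qquad Q-\tilde Q=G'E\tilde Q+QE'\tilde G. \tag{5}$$

Let $z_a'$ and $g_a'$ be the $a$th rows of $Z$ and $G$. Let $Q^{(a)}$ be computed without row $a$. The Sherman–Morrison formula gives

$$P_{aa}=\frac1{A_a+z_a'Q^{(a)}z_a},\qquad g_a=P_{aa}Q^{(a)}z_a,\qquad Q=Q^{(a)}-P_{aa}Q^{(a)}z_az_a'Q^{(a)}. \tag{6}$$

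We use three probabilistic facts. Throughout, $\xi$ is a standard normal vector independent of $Z$.

**(F1)** Let $V(Z)$ be a weakly differentiable $N\times T$ field that is square integrable together with its derivative. Then $\mathsf S(V)=\langle Z,V\rangle-\operatorname{div}V$ satisfies

$$\mathbb E\,\mathsf S(V)=0,\qquad \mathbb E\,\mathsf S(V)^2=\mathbb E\|V\|_F^2+\mathbb E\operatorname{tr}\{(\nabla V)^2\}.$$

These are Stein's identity and its second-order form (Bellec and Zhang, 2021).

**(F2)** If $R\succeq0$ and $0<\|R\|\le\operatorname{tr}(R)/10$, then $\mathbb E(\xi'R\xi)^{-4}\le C(\operatorname{tr}R)^{-4}$. Indeed, when $\operatorname{tr}R=1$, concavity of the logarithm gives $\mathbb Ee^{-t\xi'R\xi}\le(1+t/5)^{-5}$. Integrate this against $t^3$.

**(F3)** Let $y_a$ be fixed vectors, and let $\zeta_a$ be independent uniform signs or standard normals. Then $\|\sum_a\zeta_ay_a\|^2\ge\frac14\sum_a\|y_a\|^2$ with probability at least $3/16$. This is the Paley–Zygmund inequality, since the fourth moment is at most three times the squared second moment.

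**Lemma 1.** *Let $S\succeq 0$ be nonzero.*

*(i) We have $-dn_S/d\log\lambda=k_S$, $\ |dk_S/d\log\lambda|\le k_S$, and $k_S\le\min\{n_S,\operatorname{rank}S-n_S\}$.*

*(ii) Put $\Delta=|n_S(\lambda)-n_S(\mu)|$. Then $|k_S(\lambda)-k_S(\mu)|\le\Delta$. If $\Delta\le k_S(\lambda)/2$, then $|\log(\mu/\lambda)|\le2\Delta/k_S(\lambda)$.*

*(iii) If $n_S(\lambda)\in\mathbb Z+\frac12$, then $k_S(\lambda)\ge1/4$.*

*(iv) Adding a matrix of rank $j$ to $X$, or deleting a total of $j$ rows and columns, changes $n(\lambda)$ and $k(\lambda)$ by at most $j$.*

*Proof.* Write $n_S=\sum\pi_\ell$ and $k_S=\sum\pi_\ell(1-\pi_\ell)$, where $\pi_\ell=\sigma_\ell/(\sigma_\ell+\lambda)$ and $\sigma_\ell$ are the eigenvalues of $S$. Part (i) follows by direct calculation, and (ii) follows by integrating (i).

For (iii), we have $\sum\min\{\pi_\ell,1-\pi_\ell\}\ge1/2$, and $k_S$ is at least half of this sum.

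For (iv), interlacing shows that the number of singular values above any positive level changes by at most $j$. The functions $\pi$ and $\pi(1-\pi)$ have total variation at most one. ∎

### A.2. Bounds Free of Dimensions and Covariances

For $h\in\mathbb Z+\frac12$, let $\lambda(h)$ be the random solution of $n(\lambda)=h$.

**Lemma 2.** *There is a universal $C_0$ such that, if $0<h\le\min\{N,T\}-C_0$, then at $\lambda=\lambda(h)$ and with $\epsilon=\|Q\|_F/q$,*

$$\mathbb E\{n_\Sigma(1/q)-h\}^2\le C,\qquad \mathbb E\{k_\Sigma(1/q)\,\epsilon^2\}\le C,\qquad \mathbb E\{k-k_\Sigma(1/q)\}_+\le C.$$

*Proof.* We first check that (F1) applies to the fields below. The function $\lambda(h)$ is smooth off $\{\operatorname{rank}Z<h\}$, an algebraic set of codimension at least two. Let $s$ be the least singular value of the first $h+\frac12$ columns of $Z$. Up to model-dependent constants, $\lambda(h)$ lies between $s^2$ and $\|Z\|^2$, and $k\ge1/4$ by Lemma 1(iii). The fields and their derivatives are thus bounded by polynomials of universal degree in $\|Z\|$ and $1/s$. Since $1/s$ has finite moments of every order below $N-h$, a large $C_0$ suffices.

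*Step 1: derivatives.* Put

$$x_a=\frac q{A_a+q},\qquad \ell_a=(GZ')_{aa}=1-A_aP_{aa},\qquad D=\operatorname{diag}(1-x_a).$$

Then $\sum x_a=n_\Sigma(1/q)$, $\sum x_a(1-x_a)=k_\Sigma(1/q)$, and $\sum\ell_a=h$.

Write $\|E\|_D=\|D^{1/2}E\|_F$. Since $D\preceq A/q$, (4) gives $\|G\|_D\le1$ and $\|J\|_D\le1$.

At fixed $\lambda$, (5) gives $\nabla n=2J$. The derivatives of $Q$ and $G$ in $\log\lambda$ are $-QBQ$ and $-J$. Along $\lambda=\lambda(h)$, we obtain

$$J_1:=\nabla\log\lambda=\frac{2J}k,\qquad J_2:=\nabla\log q=-\frac{2GQ}q-\frac{\operatorname{tr}(QBQ)}qJ_1 .$$

Hence $\|J_1\|_D\le8$ and $\|J_2\|_D\le10$.

Let $\Phi$ be either $D$ or $D(I-D)$, and let $\dot\Phi$ be its derivative in $\log q$. Both $\Phi$ and $\dot\Phi$ are entrywise bounded in absolute value by $D$. The derivatives in a direction $E$ are

$$\nabla(\Phi G)[E]=\Phi PEQ-\Phi GE'G-\Phi J\langle J_1,E\rangle+\dot\Phi G\langle J_2,E\rangle, \tag{7}$$

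$$\nabla(Q/q)[E]=-\big\{G'EQ+QE'G+QBQ\langle J_1,E\rangle+Q\langle J_2,E\rangle\big\}/q. \tag{8}$$

The linear maps $E\mapsto UEV$, $E\mapsto UE'V$, and $E\mapsto U\langle V,E\rangle$ have traces $\operatorname{tr}U\operatorname{tr}V$, $\langle U,V\rangle$, and $\langle U,V\rangle$, respectively. Each has Hilbert–Schmidt norm $\|U\|_F\|V\|_F$.

*Step 2: a first-order identity.* Take the field $V=DGQ/q$. By (4),

$$\langle Z,V\rangle=\operatorname{tr}(G'ADG)/q\in[0,1].$$

Expand $\operatorname{div}V$ by (7) and (8). The first term is $\operatorname{tr}(DP)\|Q\|_F^2/q$. The matrices $Q/q$ and $QBQ/q$ are positive semidefinite with trace at most one. Each of the seven other terms is therefore bounded by a product of two of $\|G\|_D,\|J\|_D,\|J_1\|_D,\|J_2\|_D$. Now (F1) yields

$$\mathbb E\{q\operatorname{tr}(DP)\,\epsilon^2\}\le C. \tag{9}$$

*Step 3: a second-order identity.* Take $V=\Phi G$, so that $\|V\|_F\le1$. By (7),

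$$\mathsf S(V)=\sum_a\Phi_{aa}(\ell_a-qP_{aa})+O(1),$$

with a universally bounded remainder. Note that $D_{aa}(\ell_a-qP_{aa})=\ell_a-x_a$. For the two choices of $\Phi$, the sum therefore equals

$$U_0=\sum_a(\ell_a-x_a)\qquad\text{or}\qquad U_1=\sum_ax_a(\ell_a-x_a).$$

The map $E\mapsto D^{-1/2}\nabla V[D^{1/2}E]$ is similar to $\nabla V$, so its squared Hilbert–Schmidt norm bounds $\operatorname{tr}\{(\nabla V)^2\}$. After this conjugation, the last three terms of (7) have norms at most $1$, $8$, and $10$. The first has squared norm at most

$$\operatorname{tr}(DPDP)\|Q\|_F^2\le q\operatorname{tr}(DP)\,\epsilon^2,$$

because $PDP\preceq P/q$. Thus (F1) and (9) give $\mathbb EU_0^2+\mathbb EU_1^2\le C$.

The first claim is the bound on $U_0$. The second follows from (9), from $\epsilon\le1$, and from $q\operatorname{tr}(DP)=k_\Sigma(1/q)-U_1$. For the third, concavity gives

$$k=\operatorname{tr}(\mathcal P-\mathcal P^2)\le\sum_a\ell_a(1-\ell_a)\le k_\Sigma(1/q)+U_0-2U_1 .\qquad∎$$

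If also $|h-d|\le2$, Lemmas 1(ii) and 2 imply that, at $\lambda(h)$,

$$\mathbb E\min\{1,(q/\bar q-1)^2\}\le\frac C{\kappa_\Sigma^2},\qquad \mathbb E\epsilon^2\le\frac C{\kappa_\Sigma},\qquad \mathbb E(k-\kappa_\Sigma)_+\le C. \tag{10}$$

Deleting a row changes $n_\Sigma$ and $k_\Sigma$ by at most one. So (10) also holds for a row-deleted panel at its own $\lambda(h)$, with the same $\bar q$ and $\kappa_\Sigma$. Every statement in this appendix has a transposed version.

### A.3. The Penalty Concentrates

**Lemma 3.** *Let $\kappa\to\infty$ with $r$ bounded, and put $\lambda^*=d\lambda_\Sigma\lambda_\Omega$.*

*(i) We have $\hat\lambda/\lambda^*=1+O_p(\kappa^{-1/2})$. With probability tending to one, $k(\hat\lambda)$ and $\hat\kappa$ lie in $[\kappa/50,2\kappa]$.*

*(ii) At $\lambda=\lambda^*$, we have $|q-\bar q|+\|Q\|_F=O_p(\kappa_\Sigma^{-1/2}\bar q)$.*

*Proof.* By Lemma 1(i), both $d$ and $\min\{N,T\}-d$ are at least $\kappa$. Let $h=\lfloor d\rfloor+\frac12$, and let $\lambda_a(\cdot)$ be the analog of $\lambda(\cdot)$ without row $a$. Deleting a row lowers $n$ by an amount in $[0,1]$, so

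$$\lambda_a(h)\le\lambda(h)\le\lambda_a(h-1)\le\lambda(h-1).$$

The matrices $Q_a^-=Q^{(a)}(\lambda_a(h-1))$ and $Q_a^+=Q^{(a)}(\lambda_a(h))$ are independent of $z_a$, and

$$Q(\lambda(h-1))\preceq Q_a^-\preceq Q^{(a)}(\lambda(h))\preceq Q_a^+ .$$

Let $\chi_a=z_a'Q^{(a)}(\lambda(h))z_a/\bar q$. Apply (10) to $Q_a^\pm$ and use $\operatorname{Var}(\xi'R\xi)=2\|R\|_F^2$. This gives

$$\mathbb E\min\{1,(\chi_a-1)^2\}\le C/\kappa_\Sigma .$$

Let $\mathcal E$ be the event that $Q(\lambda(h-1))$ has trace at least $\bar q/2$ and norm at most a tenth of its trace. By (10), $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the matrix $Q_a^-$ dominates some positive semidefinite matrix with these two properties. This latter event is independent of $z_a$, so (F2) gives $\mathbb E[1_{\mathcal E}\chi_a^{-2}]\le C$.

By (6), at $\lambda(h)$,

$$|P_{aa}/M_{aa}-1|\le\min\{1,|\chi_a-1|\}\max\{1,1/\chi_a\}.$$

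By Cauchy–Schwarz, its expectation on $\mathcal E$ is at most $C\kappa_\Sigma^{-1/2}$. Since $\operatorname{tr}M=d\lambda_\Sigma$, we get

$$\operatorname{tr}P=d\lambda_\Sigma\{1+O_p(\kappa^{-1/2})\}.$$

On the other hand, $\operatorname{tr}P/\lambda=\operatorname{tr}\{\Sigma(XX'+\lambda I)^{-1}\}$ is the quantity $q$ for the transposed panel. By (10), it equals $\lambda_\Omega^{-1}\{1+O_p(1/\kappa)\}$. Therefore

$$\lambda(h)/\lambda^*=1+O_p(\kappa^{-1/2}). \tag{11}$$

Now apply (11) with $d-\kappa/2$ in place of $d$. By Lemma 1(ii), the local dimensions still diverge, and $\log\lambda^*$ changes by at most $2+\log2<3$. So, with probability tending to one, $n$ falls by at least $\kappa/2-1$ between $\lambda(h)$ and $e^3\lambda(h)$. Lemma 1(i) then gives $e^3k(\lambda(h))\ge\kappa/2-1$. In the other direction, (10) and its transpose give $k(\lambda(h))\le\kappa+O_p(1)$.

Lemma 1(iv) gives $|n(\hat\lambda)-h|\le r+3$ and $|\hat\kappa-k(\hat\lambda)|\le r+2$. Part (i) follows from (11) and Lemma 1(ii).

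For (ii), multiplying $\lambda$ by $s\ge1$ replaces $Q$ by a matrix between $Q/s$ and $Q$. The bound on $\|Q\|_F$ thus follows from (10) and (11).

To bound $q-\bar q$, note that $n(\lambda^*)=d+O_p(\sqrt\kappa)$. For large fixed $K$, it lies with high probability between half-integers $h_\pm=d\pm K\sqrt\kappa+O(1)$. Monotonicity of $q$ and Lemma 2 at $h_\pm$ give $n_\Sigma(1/q(\lambda^*))=d+O_p(\sqrt\kappa)$. Lemma 1(ii) now yields

$$q/\bar q-1=O_p(\sqrt\kappa/\kappa_\Sigma)=O_p(\kappa_\Sigma^{-1/2}).\qquad∎$$

The formula for $\lambda^*$ is the S-transform relation familiar from proportional asymptotics. The content of Lemma 3 is that its error depends only on $\kappa$.

### A.4. A Central Limit Theorem for the Residual Matrix

In this subsection, $\kappa\to\infty$ and $\lambda$ is nonrandom with $\lambda/\lambda^*\to1$. Put $\eta=\kappa_\Sigma^{-1/2}+|\lambda/\lambda^*-1|$. By Lemma 3, $k\asymp\kappa$ with probability tending to one, and

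$$|q-\bar q|+\|Q\|_F=O_p(\eta\bar q). \tag{12}$$

Changing the signs of rows of $Z$ preserves its law and leaves $Q$ unchanged. It changes the signs of the same rows of $G$, and of the same rows and columns of $P$. We call this *sign symmetry*.

**Lemma 4.** *For nonrandom $w$, both $\sum_aw_a^2\|g_a\|^2$ and $\|G'w\|^2$ are $O_p(\eta^2\bar q^2\|Mw\|^2)$. Moreover, $w'Pw=O_p(w'Mw)$.*

*Proof.* Fix $K$, and let $\mathcal E$ be the event that the left side of (12) is at most $K\eta\bar q$. Split off the top eigenpair of $Q^{(a)}$, writing $Q^{(a)}=\tau bb'+R$. On $\mathcal E$, interlacing gives, eventually,

$$\|R\|_F\le K\eta\bar q,\qquad \operatorname{tr}R\ge q-\|Q\|\ge\bar q/2 .$$

The resulting conditions on $R$ do not involve $z_a$.

By (6), $b'Qb=\tau P_{aa}(A_a+z_a'Rz_a)$. Hence

$$P_{aa}\le\frac1{A_a+z_a'Rz_a},\qquad \|g_a\|\le\frac{\|Q\|\,|b'z_a|+\|Rz_a\|}{A_a+z_a'Rz_a}.$$

By (F2) and Cauchy–Schwarz,

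$$\mathbb E[1_{\mathcal E}P_{aa}]\le CM_{aa},\qquad \mathbb E[1_{\mathcal E}\|g_a\|^2]\le C(K\eta\bar qM_{aa})^2.$$

Averaged over signs, $\|G'w\|^2$ and $w'Pw$ equal $\sum w_a^2\|g_a\|^2$ and $\sum w_a^2P_{aa}$. Markov's inequality completes the proof. ∎

**Lemma 5.** *For nonrandom nonzero $x,w\in\mathbb R^N$ and $y\in\mathbb R^T$:*

*(i)* $\ \dfrac{\sqrt k\;x'\mathcal Hy}{\|\mathcal H'x\|\,\|\mathcal Hy\|}\xrightarrow{d}\mathcal N(0,1)$;

*(ii)* $\ \dfrac{\|\mathcal H'x\|^2}k=\{1+o_p(1)\}\dfrac{x'M_\Sigma(I-M_\Sigma)x}{\kappa_\Sigma}$;

*(iii) if $\lambda=\lambda^*$, then* $\ \{w'(\mathcal P-M_\Sigma)x\}^2=O_p\big(w'M_\Sigma w\;\|\mathcal H'x\|^2/k\big)$.

*Proof.* We isolate one Gaussian direction, a device also used in debiasing arguments such as that of Bellec and Zhang (2023).

*Step 1: resampling one direction.* Let $u=A^{1/2}x$, scaled so that $m=Mu$ is a unit vector. Put $z=Z'm$. Draw a standard normal $\tilde z$ independently of $Z$, and set

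$$\Delta=\tilde z-z,\qquad \tilde Z=Z+m\Delta'.$$

The pair $(Z,\tilde Z)$ is exchangeable, and $z$ is independent of $\tilde Z$.

For nonrandom nonzero $W\succeq0$, define

$$\|g\|_W^2=g'Wg,\qquad \Gamma_W=\|W^{1/2}Q\|_F,\qquad \sigma_W^2=\sum_au_a^2\|g_a\|_W^2 .$$

We have $Qz=G'Am$, and both $|A_am_a|$ and $|\bar qm_a|$ are at most $|u_a|$. Sign symmetry and the independence of $\tilde z$ from $Z$ give

$$\bar q\|G'm\|_W+\|Qz\|_W+\|Q\Delta\|_W=O_p(\sigma_W+\Gamma_W). \tag{13}$$

For $W=I$, the right side is $O_p(\eta\bar q)$ by Lemma 4 and (12). The same bounds hold for $\tilde Z$. Conditioning on $\tilde Z$, which determines $\tilde z$, we obtain

$$\theta_1:=\bar q+z'\tilde Q\tilde z-z'\tilde Qz=O_p(\eta\bar q),\qquad \theta_2:=m'\tilde Gz=O_p(\eta).$$

Since $G'u=Qz+\bar qG'm$, (5) gives the exact identities

$$Q-\tilde Q=G'm\,\Delta'\tilde Q+Q\Delta\,m'\tilde G,\qquad G'u=\tilde Qz+\theta_1G'm+\theta_2Q\Delta .$$

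Together with (13), they imply

$$\|W^{1/2}(Q-\tilde Q)\|_F+\|G'u-\tilde Qz\|_W=o_p(\sigma_W+\Gamma_W). \tag{14}$$

In particular, $\|G'u\|_W=O_p(\Gamma_W)+o_p(\sigma_W)$.

Both $\sigma_W$ and $\Gamma_W$ are invariant under sign changes. By (F3),

$$\tfrac3{16}\,\mathbb P(\sigma_W>K\Gamma_W)\le\mathbb P\big(\sigma_W>K\Gamma_W,\ \|G'u\|_W\ge\sigma_W/2\big).$$

The upper limit of the right side tends to zero as $K\to\infty$. Hence $\sigma_W=O_p(\Gamma_W)$, and the error in (14) is $o_p(\Gamma_W)$.

Take $W=vv'$. The variable $v'\tilde Qz/\|\tilde Qv\|$ is exactly standard normal, so

$$\frac{u'Gv}{\|Mu\|\,\|Qv\|}\xrightarrow{d}\mathcal N(0,1). \tag{15}$$

This holds for every nonrandom sequence of nonzero $u,v$. It is therefore uniform in $u,v$, and also holds for random vectors independent of $Z$.

*Step 2: column norms.* Put $c=\kappa_\Sigma/\bar q$, and apply (15) with $u=A^{1/2}\xi$. The numbers $\bar qA_aM_{aa}^2$ are at most $1/4$ and sum to $\kappa_\Sigma$. Hence $\|Mu\|^2/c\to1$ in probability.

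Given $Z$, the numerator of (15) is centered normal with variance $v'G'AGv$. Let $\Theta=v'G'AGv/(c\|Qv\|^2)$. Convergence of characteristic functions gives $\mathbb Ee^{-t^2\Theta/2}\to e^{-t^2/2}$ for all $t$. By the continuity theorem for Laplace transforms,

$$v'G'AGv=c\|Qv\|^2\{1+o_p(1)\}. \tag{16}$$

This too is uniform in $v$.

*Step 3: row norms.* Apply (16) with $v=B^{1/2}\xi$. Its left side is $\|\mathcal H\xi\|^2=k\{1+o_p(1)\}$, because $\|\mathcal H\|\le1/2$ and $k\to\infty$.

Given $Z$, the norms $\|QB^{1/2}\xi\|$ and $\|Q\xi\|_B$ have the same law. Thus $c\|Q\xi\|_B^2/k\to1$ in probability, and (F3) gives $c\Gamma_B^2=O_p(k)$.

Return to the vector $u$ of Step 1. The pair $(\tilde Z,z)$ has the law of $(Z,\xi)$, and $|\tilde k-k|\le1$. So $c\|\tilde Qz\|_B^2/k\to1$ in probability. By (14) with $W=B$,

$$\|\mathcal H'x\|^2=\|G'u\|_B^2=\frac kc\|Mu\|^2\{1+o_p(1)\}. \tag{17}$$

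Since $\bar q\|Mu\|^2=x'M_\Sigma(I-M_\Sigma)x$, this is (ii). Combining (15)–(17) with $v=B^{1/2}y$ gives (i).

*Step 4: part (iii).* Let $b=A^{1/2}w$ and $\rho=(\bar q\,b'Mb)^{1/2}$. By (5),

$$(1+\theta_2)Gz=\tilde Gz+(\bar q-\theta_1)Pm+\theta_2G\tilde z .$$

Since $Pu=m-Gz+\bar qPm$, it follows that

$$(P-M)u=-\tilde Gz+\theta_1Pm-\theta_2G\Delta .$$

Lemma 4, independence, and $\bar qM\preceq I$ show that $b'\tilde Gz$ and $b'G\tilde z$ are $O_p(\eta\rho)$. They also give

$$|b'Pm|\le(b'Pb\;m'Pm)^{1/2}=O_p(\rho/\bar q).$$

The first identity now yields $b'Gz=O_p(\rho)$, and the second yields $b'(P-M)u=O_p(\eta\rho)$. At $\lambda^*$ we have $\eta^2=1/\kappa_\Sigma$, so (iii) follows from (17). ∎

### A.5. Passing to the Data-Driven Penalty

**Lemma 6.** *If $\kappa\to\infty$ and $r$ is bounded, all three conclusions of Lemma 5 hold at $\hat\lambda$.*

*Proof.* Quantities without an argument are evaluated at $\lambda^*$. Let $s_\ell$ be the singular values of $X$, and put $\pi_\ell=s_\ell^2/(s_\ell^2+\lambda^*)$.

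Replacing $\lambda^*$ by $s\lambda^*$, with $s$ near one, changes $k$, $\|\mathcal H'x\|$, and $\|\mathcal Hy\|$ by factors $1+O(|s-1|)$. This proves (ii).

The same replacement changes each eigenvalue $1-\pi_\ell$ of $\mathcal P$ by $O(|s-1|)\,\pi_\ell(1-\pi_\ell)$. It therefore changes $w'\mathcal Px$ by at most $C|s-1|\|\mathcal H'w\|\|\mathcal H'x\|$. By (ii), $\|\mathcal H'w\|^2=O_p(w'M_\Sigma w)$. Lemma 3(i) now gives (iii).

For (i), put

$$F(s)=s^{-1/2}x'\mathcal H(s\lambda^*)y,\qquad \sigma=\|\mathcal H'x\|\|\mathcal Hy\|/\sqrt k .$$

In the singular value expansion, the $\ell$th term of $F(s)$ is that of $F(1)$ multiplied by

$$\frac1{\pi_\ell+s(1-\pi_\ell)}=1+(s^{-1}-1)(1-\pi_\ell)-\frac{(s-1)^2\pi_\ell(1-\pi_\ell)}{s\{\pi_\ell+s(1-\pi_\ell)\}}.$$

By Cauchy–Schwarz, there is a random variable $F_1$ such that, uniformly for $s\in[1/2,2]$,

$$F(s)=F(1)+(s^{-1}-1)F_1+O\big((s-1)^2\sqrt k\,\sigma\big).$$

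Lemma 5(i) at the nonrandom points $s=1$ and $s=1+\kappa^{-1/4}$ shows that $F_1=O_p(\kappa^{1/4}\sigma)$. Since $\hat\lambda/\lambda^*=1+O_p(\kappa^{-1/2})$, we conclude that $F(\hat\lambda/\lambda^*)=F(1)+o_p(\sigma)$. ∎

## Appendix B: Proofs of the Main Results

### B.1. Proof of Theorem 1

Return to the original coordinates and evaluate everything at $\hat\lambda$. Divide $X$, $L$, and $Y$ by $\sqrt{\hat\lambda}$, so that the penalty is one. This changes neither $\mathcal P,\mathcal Q,\mathcal H$ nor the statistic in the theorem. Let $e_N$ and $e_T$ be the coordinate vectors of the treated unit and period, and put

$$R_N=\|\mathcal H'e_N\|^2,\qquad R_T=\|\mathcal He_T\|^2.$$

*Step 1: adding $L$.* Define

$$\mathcal G_X=\begin{pmatrix}I&X\\-X'&I\end{pmatrix}^{-1}=\begin{pmatrix}\mathcal P&-\mathcal H\\\mathcal H'&\mathcal Q\end{pmatrix},$$

and define $\mathcal G_Y$ and $\mathcal H_Y$ likewise. Both inverses have norm at most one, and $\mathcal G_X'\mathcal G_X=\mathcal G_X\mathcal G_X'=\operatorname{diag}(\mathcal P,\mathcal Q)$.

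Let $\mathcal U=\operatorname{col}(L)\oplus\operatorname{col}(L')$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\mathcal G_X\mathcal U$ and $\mathcal G_X'\mathcal U$. The two forms of the resolvent identity show that

$$\mathcal G_Y-\mathcal G_X=\Pi_1(\mathcal G_Y-\mathcal G_X)\Pi_2,\qquad \|\mathcal G_Y-\mathcal G_X\|\le2. \tag{18}$$

Embedding $e_N$ in the first block, we have

$$\|\Pi_1e_N\|^2=\max_{0\neq(w,f)\in\mathcal U}\frac{(e_N'\mathcal Pw-e_N'\mathcal Hf)^2}{w'\mathcal Pw+f'\mathcal Qf}.$$

Choose an $M_\Sigma$-orthonormal basis $(w_j)$ of $\operatorname{col}(L)$ and an $M_\Omega$-orthonormal basis $(f_j)$ of $\operatorname{col}(L')$. These bases are nonrandom and have at most $r$ elements.

By parts (ii) and (iii) of Lemma 6 and their transposes, the Gram matrices $(w_i'\mathcal Pw_j)$ and $(f_i'\mathcal Qf_j)$ tend to the identity in probability. The same two parts and the definition of $\gamma_N$ give

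$$(e_N'\mathcal Pw_j)^2=O_p\{(1+\gamma_N)R_N/k\}.$$

Part (i) and $\|\mathcal Hf_j\|^2\le f_j'\mathcal Qf_j$ give $(e_N'\mathcal Hf_j)^2=O_p(R_N/k)$. With the transposed argument for $e_T$, we obtain

$$\|\Pi_1e_N\|^2=O_p\Big(\frac{(1+\gamma_N)R_N}k\Big),\qquad \|\Pi_2e_T\|^2=O_p\Big(\frac{(1+\gamma_T)R_T}k\Big).$$

By (3) and (18), the last row of $\mathcal H_Y-\mathcal H$ has squared norm $o_p(R_N)$. Its last column has squared norm $o_p(R_T)$, and its squared corner entry is $o_p(R_NR_T/k)$. Also, $k_Y=\|\mathcal H_Y\|_F^2$ is within $r$ of $k$. Lemma 6(i) therefore gives

$$t^*:=\frac{\sqrt{k_Y}\,(\mathcal H_Y)_{NT}}{\|\mathcal H_Y'e_N\|\,\|\mathcal H_Ye_T\|}\xrightarrow{d}\mathcal N(0,1). \tag{19}$$

*Step 2: passing to the observed residuals.* Write

$$\delta=Y_{NT}(0)-\hat Y_{NT}(0),\qquad \varepsilon^{\rm hz}=y_T-Y_0\hat\alpha,\qquad \varepsilon^{\rm vt}=y_N-Y_0'\hat\beta,$$

$$a=1+\|\hat\beta\|^2+\|\varepsilon^{\rm vt}\|^2,\qquad b=1+\|\hat\alpha\|^2+\|\varepsilon^{\rm hz}\|^2.$$

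The ridge normal equations are $Y_0'\varepsilon^{\rm hz}=\hat\alpha$ and $Y_0\varepsilon^{\rm vt}=\hat\beta$. They imply $y_T'\varepsilon^{\rm hz}=b-1$ and $y_N'\varepsilon^{\rm vt}=a-1$. Using the equality of the HZ and VT predictions, direct multiplication shows that

$$p=a\binom{-\hat\alpha}1-\delta\binom{\varepsilon^{\rm vt}}0$$

satisfies

$$Yp=a\binom{\varepsilon^{\rm hz}}0+\delta\binom{-\hat\beta}1,\qquad (Y'Y+I)p=(ab+\delta^2)e_T .$$

Hence $\mathcal H_Ye_T=Yp/(ab+\delta^2)$. The transposed formula gives $\mathcal H_Y'e_N$.

Put $\rho=\delta/\sqrt{ab}$, $\ \mu=\|\varepsilon^{\rm hz}\|/\sqrt b\le1$, and $\nu=\|\varepsilon^{\rm vt}\|/\sqrt a\le1$. By the triangle inequality,

$$\|\mathcal H_Ye_T\|=\frac{a\sqrt b\;\tilde\mu}{ab+\delta^2},\qquad \|\mathcal H_Y'e_N\|=\frac{b\sqrt a\;\tilde\nu}{ab+\delta^2},$$

where $|\tilde\mu-\mu|\le|\rho|$ and $|\tilde\nu-\nu|\le|\rho|$. Consequently,

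$$t^*=\frac{\rho(1+\rho^2)\sqrt{k_Y}}{\tilde\mu\tilde\nu},\qquad \frac\delta{\sqrt{\hat v}}=\frac{\rho\sqrt{\hat\kappa}}{\mu\nu}.$$

Since $\tilde\mu\tilde\nu\le2(1+\rho^2)$, we have $|\rho|\le2|t^*|/\sqrt{k_Y}=o_p(1)$. Then $|\rho|/\tilde\mu\le\tilde\nu|t^*|/\sqrt{k_Y}=o_p(1)$, so $\mu/\tilde\mu\to1$ in probability. Likewise $\nu/\tilde\nu\to1$.

Finally, $|k_Y-\hat\kappa|\le2$. Thus $\delta/\sqrt{\hat v}=t^*\{1+o_p(1)\}$, and (19) proves the theorem. ∎

### B.2. Proofs of Inequality (2) and Corollary 1

For (2), put $\pi_\ell=\sigma_\ell/(\sigma_\ell+\lambda_\Sigma)$, so that $\sum\pi_\ell=d$. There are three cases.

- If $\lambda_\Sigma\ge\sigma_{d-j+1}$, the numbers $\pi_\ell$ with $\ell>d-j$ are at most $1/2$ and sum to at least $j$. Hence $\kappa_\Sigma\ge j/2$.
- If $\lambda_\Sigma\le\sigma_{d+j}$, the same holds for the numbers $1-\pi_\ell$ with $\ell\le d+j$.
- Otherwise, each of the $2j$ indices in the window has $\pi_\ell(1-\pi_\ell)\ge\sigma_{d+j}/(4\sigma_{d-j+1})$.

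For the corollary, $W_u$ and $W_v$ have full row rank and annihilate constants. So $W_uYW_v'$ satisfies Assumption 1 with $L=0$, and Theorem 1 applies. ∎

### B.3. Proof of Theorem 2

(i) If $\min\{N,T\}-d\le C_0+1$, Lemma 1(i) bounds $\hat\kappa$ by a constant. Otherwise, let $h=\lfloor d\rfloor+\frac12$. Lemma 1 gives $|\hat\kappa-k(\lambda(h))|\le2r+5$, and the expectation bound follows from (10) and its transpose. The lower bound is Lemma 3(i).

(ii) Take any sequence of admissible models with $K\to\infty$. Every subsequence has a further subsequence along which $\kappa$ is bounded or diverges. In the first case, $\mathbb P(\hat\kappa\ge K)\to0$ by (i). In the second, the probability of noncoverage tends to $\theta$ by Theorem 1. ∎

### B.4. Proof of Theorem 3

(i) Add an independent $\mathcal N(0,K^2)$ variable to the corner of $Z$. The added covariance is separable, and the law of the observed data is unchanged. A set of measure $\ell$ has conditional coverage at most $\min\{1,\ell/K\}$. Let $K\to\infty$ and use dominated convergence.

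(ii) Here $\kappa=N/4$. Put $g^2=\sqrt{\omega N}/2$ and $\tau=\omega^{-1/3}N^{-1/2}$. Draw $L=\tau ab'$, where $a_N=b_T=g$ and all other coordinates are independent uniform signs. Eventually $\gamma_N=\gamma_T\le g^2/2$, so

$$(1+\gamma_N)(1+\gamma_T)\le g^4=\omega\kappa .$$

The corner of $L$ is $\tau g^2=\omega^{1/6}/2$.

Consider the likelihood ratio of this mixture to the model $L=0$, on the observed cells. Let $S_1$ and $S_2$ be independent sums of $N-1$ uniform signs. The second moment of the likelihood ratio is

$$\mathbb E\exp\{\tau^2(S_1S_2+g^2S_1+g^2S_2)\}\le e^{\tau^4g^4N}\,\mathbb E\exp\{\tau^4NS_2^2+\tau^2g^2S_2\}.$$

The right side tends to one, since $S_2/\sqrt N$ is sub-Gaussian, $\tau^4N^2\to0$, and $\tau^4g^4N\to0$. The two laws of the observed data therefore merge in total variation.

Also, $|Z_{NT}|<\omega^{1/6}/8$ with probability tending to one. Under $L=0$, the interval must therefore contain a point below $\omega^{1/6}/8$ and a point above $3\omega^{1/6}/8$, each with probability at least $1-\theta-o(1)$. A union bound finishes the proof. ∎

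In this setting with $L=0$, both residual sums of squares are $O_p(N)$, while $\hat\lambda\hat\kappa\asymp N^2$ by Lemma 3. Hence $\hat v=O_p(1)$, as stated in Section 4.2.

### B.5. Proof of Theorem 4

Replacing $Y$ by $R_1YR_2$, with $R_1$ and $R_2$ orthogonal, replaces $O$ by $R_1OR_2$. If $\Omega\propto I$, the law of $O$ is therefore right invariant.

If $\Sigma\propto I$, it is left invariant. The only left-invariant law on $N\times T$ matrices with orthonormal columns is the uniform law, which is also right invariant (Chikuse, 2003).

In both cases, the last row of $O$ is spherically symmetric and almost surely nonzero. Its direction is that of a standard normal vector, which gives the Student distribution.

As a function of the corner value $y$, the nuclear norm is convex and equals $|y|+O(1)$. Its derivative $O_{NT}$ thus tends to $\pm1$ as $y\to\pm\infty$. Rows of $O$ have norm at most one, so the pivot diverges and the confidence set is bounded. ∎
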